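# CAdam as Inexact Gradient Descent: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

CAdam is a variant of Adam that skips the coordinates on which momentum and gradient disagree in sign. Wang et al. proved that it converges for non-convex objectives under a relaxed smoothness condition. Their proof adapts an analysis of Adam that (1) controls the momentum error through a squared-error recursion and a Lyapunov function, and (2) bounds the gradients through an exit-time argument. We give a self-contained proof that uses none of these devices. For the same learning rates, the triangle inequality shows that the momentum always stays within a small *relative* error of the current gradient. The objective therefore decreases at every step, and the theorem follows by telescoping, as it does for gradient descent. The proof gives explicit constants and removes the original restriction on the momentum parameter.

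## 1 Introduction

Adam [1] moves along an average of past gradients, which can lag behind the current one. CAdam, introduced by Wang et al. [2], freezes a coordinate whenever the two disagree in sign. The main theorem of [2] states that, with exact gradients, CAdam reaches approximate stationary points of any objective that is bounded below and whose curvature grows sub-quadratically in the gradient norm. It is proved by replacing two lemmas in the analysis of Adam by Li, Rakhlin and Jadbabaie [3] and importing the rest. That analysis must overcome two obstacles.

First, its descent inequality contains an additive term proportional to $\|\hat m_t-\nabla f(x_t)\|^2$, where $\hat m_t$ is the bias-corrected momentum. This term needs its own recursion, which is then combined with the descent inequality in a weighted Lyapunov function.

Second, both inequalities need bounded gradients, and these are available only on a sublevel set. As the objective is not known to decrease, one introduces the first exit time from that set and rules it out by contradiction.

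Both obstacles disappear once the error is measured **relative to the current gradient**. We prove that
$$
\|\hat m_t-\nabla f(x_t)\|\le\kappa\,\|\nabla f(x_t)\|\qquad\text{for all }t,
$$
with a small constant $\kappa$. Bias correction makes the error zero at $t=1$. Each later averaging step shrinks it by a factor $\beta_1$, and the gradient moves too little to undo this gain. A direction with such a small relative error is a descent direction, so the iterates never leave the initial sublevel set.

This paper makes three contributions:

1. We prove the convergence theorem of [2] at full strength, using one calculus lemma and one induction. No result of [2] or [3] is assumed.
2. We show that the objective is non-increasing along the iterates throughout the parameter range of that theorem.
3. We show that three of its conditions can be dropped: the upper bound on $1-\beta_1$, one of the two bounds on the learning rate, and $T\ge(1-\beta_1)^{-2}$.

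## 2 Details of CAdam Optimizer

**Notations.** Norms are Euclidean or spectral. Squares, roots, quotients and $\odot$ act on vectors entrywise.

- $x_t\in\mathbb R^d$: the iterate at step $t\ge1$, with gradient $g_t=\nabla f(x_t)$.
- $\alpha,\epsilon>0$: the learning rate and the stabilizing constant.
- $\beta_1\in[0,1)$, $\beta_2\in[0,1]$: the averaging parameters.
- $\|z\|_H^2=z^\top Hz$: the squared norm weighted by a positive definite matrix $H$.

**Algorithm 1 (CAdam [2]).** Given $x_1$, compute for $t=1,2,\dots$
$$
\hat m_t=\frac{\sum_{j=1}^t\beta_1^{t-j}g_j}{\sum_{j=1}^t\beta_1^{t-j}},\qquad
\hat v_t=\frac{\sum_{j=1}^t\beta_2^{t-j}g_j^2}{\sum_{j=1}^t\beta_2^{t-j}},
$$
$$
u_t=\hat m_t\odot\mathbb I(\hat m_t\odot g_t>0),\qquad
H_t=\operatorname{diag}\Big(\frac{\alpha}{\sqrt{\hat v_t}+\epsilon}\Big),\qquad
x_{t+1}=x_t-H_tu_t .
$$

These are the usual bias-corrected moments, written in a form that also makes sense for $\beta_2=1$. The AMSGrad option [4] replaces $\hat v_t$ by its running maximum, and our proof covers it unchanged.

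We have $\hat m_1=g_1$ and $\hat m_{t+1}=b_t\hat m_t+(1-b_t)g_{t+1}$, where $b_t=\beta_1\frac{1-\beta_1^t}{1-\beta_1^{t+1}}\in[0,\beta_1]$. Hence
$$
\|\hat m_{t+1}-g_{t+1}\|\le\beta_1\|\hat m_t-g_{t+1}\|. \tag{1}
$$

**Comparison with Adam.** Adam takes $u_t=\hat m_t$. On a coordinate that CAdam masks, $\hat m_{t,i}\,g_{t,i}\le0$, so $|0-g_{t,i}|\le|\hat m_{t,i}-g_{t,i}|$. This gives an inequality also used in [2]:
$$
\|u_t-g_t\|\le\|\hat m_t-g_t\|. \tag{2}
$$
We need no other property of the mask, so the proof applies to Adam as well.

## 3 Convergence Analysis

We consider $\min_x f(x)$ in the setting of [2].

**Assumption 3.1.** The function $f$ is differentiable on its open domain $\operatorname{dom}(f)\subseteq\mathbb R^d$, its sublevel sets are closed in $\mathbb R^d$, and $f^*:=\inf f>-\infty$.

**Assumption 3.2.** The function $f$ is $(\rho,L_0,L_\rho)$-smooth with $0\le\rho<2$. That is, $\nabla f$ is locally Lipschitz and
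$$
\|\nabla^2f(x)\|\le L_0+L_\rho\|\nabla f(x)\|^\rho\quad\text{a.e.},
$$
where $L_0,L_\rho\ge0$ are not both zero.

Three points about the statement in [2] should be made explicit:

- The exponent above is printed there as $2$, a misprint for the $\rho$ of [3, Definition 3.2].
- Local Lipschitz continuity of $\nabla f$ is implicit in both papers; see [3, Lemma 3.4 and Remark 3.5]. It is automatic for $C^2$ functions.
- The theorem mentions a probability, but its setting is deterministic, as [2, Appendices A and B] states.

Appendix C shows that the theorem becomes false if any of these readings is dropped.

Write $\Delta_1:=f(x_1)-f^*$ and, for the constant $G$ below, $L:=3L_0+4L_\rho G^\rho$.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, take any $\beta_1\in[0,1)$ and $\beta_2\in[0,1]$, and let*
$$
G\ge\max\Big\{\epsilon,\ \sqrt{14\Delta_1L_0},\ (14\Delta_1L_\rho)^{\frac1{2-\rho}}\Big\},\qquad
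0<\alpha\le\frac{\epsilon^{3/2}(1-\beta_1)}{8L\sqrt G}. \tag{3}
$$
*Then the CAdam iterates remain in $\operatorname{dom}(f)$, and for all $t,T\ge1$,*
$$
f(x_{t+1})\le f(x_t)-\frac{\alpha}{8G}\|\nabla f(x_t)\|^2,\qquad
\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2\le\frac{8G\Delta_1}{\alpha T}. \tag{4}
$$

The proof is in Appendix B. The original theorem is a special case, with any numerical constants $c_1>0$, $0<c_2\le1/8$, $C_1\ge14$ and $C_2\ge8$.

**Corollary 3.4** (Theorem 4.3 of [2]). *Under Assumptions 3.1 and 3.2, let $\gamma>0$, $0<\delta<1$, $\iota=\log(2/\delta)$ and*
$$
G\ge\max\Big\{2\epsilon,\sqrt{C_1\Delta_1L_0},(C_1\Delta_1L_\rho)^{\frac1{2-\rho}}\Big\},\qquad
r=\min\Big\{\frac1{5L_\rho G^\rho},\frac1{5(L_0^{\rho-1}L_\rho)^{1/\rho}}\Big\}.
$$
*If*
$$
0\le\beta_2\le1,\qquad
1-\beta_1\le\min\Big\{1,\frac{c_1\epsilon\gamma^2}{G\sqrt\iota}\Big\},\qquad
0<\alpha\le c_2\min\Big\{\frac{r\epsilon}G,\frac{\epsilon^{3/2}(1-\beta_1)}{L\sqrt G}\Big\},
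$$
*and $T\ge\max\big\{\frac1{(1-\beta_1)^2},\frac{C_2\Delta_1G}{\alpha\gamma^2}\big\}$, then $\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2\le\gamma^2$ with probability at least $1-\delta$.*

*Proof.* The hypotheses imply $0\le\beta_1<1$, condition (3), and $8G\Delta_1/(\alpha T)\le\gamma^2$. By (4), the conclusion holds with certainty. ∎

Since (3) does not involve $\gamma$, Theorem 3.3 gives $T=\mathcal O(\gamma^{-2})$ with fixed hyperparameters. This improves on the $\mathcal O(\gamma^{-4})$ stated in [2] and matches the rate already known for deterministic Adam [3].

The shortest earlier route to Corollary 3.4 that we know inserts (2) into the deterministic argument sketched in [3, Sections 5.1–5.3]. The table compares that route with ours.

| Task | Earlier route (numbering of [3]) | This paper |
|---|---|---|
| Local smoothness and gradient bound | Lemmas 3.4 and 5.1, Corollary 5.2 | Same ideas, without the radius $r$ (Lemma B.1) |
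| One step | Young's inequality, leaving an additive error (Lemma 5.4) | Completing a square, with no error left |
| Momentum error | Squared recursion by a weighted Young inequality (Lemma 5.5) | Triangle inequality |
| Combining the estimates | Lyapunov function | Not needed |
| Staying in a sublevel set | Exit time and contradiction | Immediate, since $f$ does not increase |

## 4 Related Work

**Convergence of Adam.** The closest works are [2] and [3]. Lemma B.1 is a version of the local smoothness and reverse Polyak–Łojasiewicz lemmas of [3], which we reprove in full. Barakat and Bianchi [5] and B. Wang et al. [6] also use Lyapunov functions for deterministic Adam-type methods. De, Mukherjee and Ullah [7] treat deterministic Adam on smooth objectives with small $\beta_1$. Vaswani, Sun and Babanezhad [8] analyze RMSProp and Adam under other non-uniform smoothness conditions. In a spirit related to ours, they compare shifted gradient norms at nearby iterates multiplicatively and argue descent by induction, within a two-phase analysis.

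**Masked Updates.** Liang et al. [9] independently introduced the same mask, with a rescaling. They prove that the loss is monotone in continuous time, and in discrete time for smooth losses under a stricter mask. Chang and Yuan [10] give a stochastic example on which masked Adam fails. The last example in Appendix C likewise relies on rare large gradients.

**Gradients with Relative Error.** It is classical that descent methods tolerate a small relative error in the gradient; see Polyak [11] and Carter [12]. Our descent estimate is that argument with a preconditioner. For linear classification on separable data, Zhang, Zou and Cao [13] bound Adam's momentum error by a multiple of a loss-like quantity at the current iterate. The step we have not seen elsewhere is that bias-corrected momentum preserves the relative error condition for general non-convex objectives and every $\beta_1<1$.

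## 5 Conclusion

In the parameter range of its convergence theorem, CAdam is preconditioned gradient descent with a small relative error. Proving this by induction replaces the squared-error recursion, the Lyapunov function and the exit time. It also gives monotone descent under fewer hypotheses.

## Appendix A. Limitation

Like the theorem of [2], ours concerns exact gradients and requires a learning rate proportional to $\epsilon^{3/2}$. We have not tried to improve this dependence. Since the proof applies equally to Adam, it shows no advantage of masking.

## Appendix B. Proof for Non-convex Optimization

**Theorem 3.3 (restated).** *Under Assumptions 3.1 and 3.2 and condition (3), the CAdam iterates remain in $\operatorname{dom}(f)$ and satisfy (4).*

*Proof.* We begin with a lemma about $f$ alone. Put $\ell(s):=3L_0+4L_\rho s^\rho$ for $s>0$, so that $L=\ell(G)$.

**Lemma B.1.** *Let $x\in\operatorname{dom}(f)$.*

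*(a) If $\|\nabla f(x)\|\le s$ and $\ell(s)\|y-x\|\le s$, then $y\in\operatorname{dom}(f)$ and*
$$
\|\nabla f(y)-\nabla f(x)\|\le\ell(s)\|y-x\|,\qquad
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac{\ell(s)}2\|y-x\|^2 .
$$

*(b) If $f(x)\le f(x_1)$, then $\|\nabla f(x)\|\le G$.*

*Proof.* (a) On the open set $U=\{z\in\operatorname{dom}(f):\|\nabla f(z)\|<2s\}$ we have $\|\nabla^2f\|\le\ell(s)$ a.e., since $2^\rho<4$. So $\nabla f$ is $\ell(s)$-Lipschitz on every segment contained in $U$. (This is the mean value inequality, applied after mollifying if $f$ is not $C^2$.)

Let $z_\lambda=x+\lambda(y-x)$, and let $b\in(0,1]$ be the largest number such that $z_\lambda\in U$ for all $0\le\lambda<b$. On these points the gradient is bounded, and hence so is $f$. As sublevel sets are closed, $z_b\in\operatorname{dom}(f)$. By continuity,
$$
\|\nabla f(z_\lambda)-\nabla f(x)\|\le\lambda\,\ell(s)\|y-x\|\le\lambda s\qquad(0\le\lambda\le b).
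$$
If $b<1$, this puts $z_b$ in the open set $U$, contradicting maximality. So $b=1$. Taking $\lambda=1$ gives the first inequality, and integrating over $\lambda$ gives the second.

(b) Suppose $s:=\|\nabla f(x)\|>G$, and apply (a) with $y=x-\nabla f(x)/\ell(s)$. Since $\rho<2$, the function $s^2/\ell(s)$ is strictly increasing, so
$$
\Delta_1\ge f(x)-f(y)\ge\frac{s^2}{2\ell(s)}>\frac{G^2}{2L}.
$$
But (3) gives $2L\Delta_1=6L_0\Delta_1+8L_\rho\Delta_1G^\rho\le\frac{6}{14}G^2+\frac8{14}G^2=G^2$, a contradiction. □

Now set $\kappa:=\frac12\sqrt{\epsilon/G}\le\frac12$. The bound on $\alpha$ in (3) reads $\alpha L/\epsilon\le(1-\beta_1)\kappa/4$. We show by induction on $t$ that $x_1,\dots,x_t\in\operatorname{dom}(f)$ and
$$
f(x_t)\le\dots\le f(x_1),\qquad\|\hat m_t-g_t\|\le\kappa\|g_t\|. \tag{5}
$$
This holds for $t=1$ because $\hat m_1=g_1$.

Assume (5) at time $t$. By Lemma B.1(b), $\|g_j\|\le G$ for all $j\le t$. The entries of $\hat v_t$ therefore lie in $[0,G^2]$, and
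$$
\frac{\alpha}{2G}I\preceq H_t\preceq\frac\alpha\epsilon I\preceq\frac1LI. \tag{6}
$$
By (2) and (5), $\|u_t-g_t\|\le\kappa\|g_t\|$. In particular $\|u_t\|\le2\|g_t\|$, so
$$
L\|x_{t+1}-x_t\|\le\frac{2\alpha L}{\epsilon}\|g_t\|\le\frac{(1-\beta_1)\kappa}{2}\|g_t\|\le G. \tag{7}
$$
Thus Lemma B.1(a) applies to $x_t$ and $x_{t+1}$ with $s=G$, and $x_{t+1}\in\operatorname{dom}(f)$.

*The objective decreases:*
$$
\begin{aligned}
f(x_{t+1})-f(x_t)
&\overset{\textbf{(I)}}{\le}-\langle g_t,H_tu_t\rangle+\tfrac12\|u_t\|_{H_t}^2
=\tfrac12\|u_t-g_t\|_{H_t}^2-\tfrac12\|g_t\|_{H_t}^2\\
&\overset{\textbf{(II)}}{\le}\Big(\frac{\alpha\kappa^2}{2\epsilon}-\frac{\alpha}{4G}\Big)\|g_t\|^2
=-\frac{\alpha}{8G}\|g_t\|^2 .
\end{aligned}
$$

*The relative error bound persists:* with $D:=\|g_{t+1}-g_t\|$,
$$
\|\hat m_{t+1}-g_{t+1}\|
\overset{\textbf{(III)}}{\le}\beta_1\kappa\|g_t\|+D
\overset{\textbf{(IV)}}{\le}\kappa\|g_t\|-D
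\overset{\textbf{(V)}}{\le}\kappa\|g_{t+1}\| .
$$

The five steps hold for these reasons:

- **(I)** is Lemma B.1(a), together with $LH_t^2\preceq H_t$ from (6).
- **(II)** uses (6) and $\|u_t-g_t\|\le\kappa\|g_t\|$.
- **(III)** uses (1), the triangle inequality and (5).
- **(IV)** is the bound $2D\le(1-\beta_1)\kappa\|g_t\|$, given by Lemma B.1(a) and (7).
- **(V)** uses $\|g_t\|\le\|g_{t+1}\|+D$ and $\kappa\le1$.

This completes the induction and proves the first inequality in (4). Summing it over $t\le T$ and using $f(x_{T+1})\ge f^*$ proves the second. ∎

## Appendix C. Additional Examples

These examples play no part in the proof. They justify the three readings made in Section 3, by showing that Corollary 3.4 fails without any one of them, whatever the numerical constants. Throughout, $\rho=L_0=L_\rho=\epsilon=1$, $\delta=1/2$, and $T$ is the smallest admissible integer.

**The exponent cannot be 2.** The function $f(x)=-\log\cos x$ on $(-\pi/2,\pi/2)$ satisfies $f''=1+(f')^2$ and $f'(x_1)^2=e^{2\Delta_1}-1$. Take $\gamma=1$, the smallest admissible $G$, and the largest admissible $1-\beta_1$ and $\alpha$. Then $T$ grows only polynomially in $\Delta_1$, so the single term $f'(x_1)^2/T$ exceeds $\gamma^2$ for large $\Delta_1$.

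**An a.e. Hessian bound alone is not enough.** Let $c$ be the Cantor function, extended by $1$ on $[1,\infty)$ and then to an odd function. Put $f(x)=\int_0^{Mx}c(z)\,dz$ and $x_1=1/M$. Then $f''=0$ a.e., $\Delta_1=1/2$ and $f'(x_1)=M$. All parameters, including $T$, can be fixed independently of $M$, so $f'(x_1)^2/T>\gamma^2$ for large $M$.

**The statement does not extend to bounded unbiased noise.** Let $f(x)=e^x$ and $x_1=\log(2\gamma)$ with $\gamma$ small. Then $\Delta_1=2\gamma$, and $G=2$ is admissible. Run Algorithm 1 with $g_t\in\{0,1\}$ of conditional mean $e^{x_t}$. We have $0\le x_t-x_{t+1}\le\alpha\hat m_tg_t$, so $e^{x_t}\le2\gamma$ throughout.

Let $w_t$ be the weight of $g_t$ in $\hat m_t$. Then $w_t\to1-\beta_1$ and $\mathbb E[\hat m_tg_t]\le2\gamma w_t+4\gamma^2$. Fix an admissible $1-\beta_1=\mathcal O(\gamma^2)$ and let $\alpha\to0$. Since $\alpha T\to4C_2/\gamma$,
$$
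\limsup_{\alpha\to0}\ \mathbb E[x_1-x_{T+1}]\le8C_2(1-\beta_1+2\gamma)=\mathcal O(\gamma).
$$
For small $\gamma$ and then small $\alpha$, Markov's inequality gives $x_1-x_{T+1}<\log2$ with probability greater than $1/2$. On that event $f'(x_t)>\gamma$ for every $t\le T$, so the conclusion fails with probability greater than $\delta$.
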